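# A Sharp Complexity Threshold for Maximin Counter-Deception in Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender whose attack data has been manipulated may only be able to place the attackers' Quantal Response parameter in an interval $[a,b]$. Butler, Nguyen and Sinha propose to optimize against the worst value in this interval, which leads to a non-convex program. We ask how wide the interval can be before this program becomes intractable, and show that the answer is exactly $b/a=3+2\sqrt2\approx5.83$. First, up to this ratio the program has a hidden convex structure and a fully polynomial approximation scheme. Second, for every fixed interval with a larger ratio, the program is NP-hard, and under the Exponential Time Hypothesis it has no such scheme. Finally, we determine the cost of crossing the threshold. The dependence of the running time on the additive error $\epsilon$ becomes $(1/\epsilon)^{\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))}$, with the lower bound under the same hypothesis.

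## 1 Introduction

Defenders in security games often fit a Quantal Response (QR) model [15] to past attacks and then optimize their coverage against it. When the rationality parameter $\lambda$ is known, this optimization can be done efficiently [19]. However, a deceptive attacker who contributes part of the data can distort the estimate of $\lambda$ [16].

Butler, Nguyen and Sinha [4] counter this deception in two steps. Their algorithm `RaBiS` finds an interval $[a,b]$ of parameters that could have produced the distorted estimate. A maximin program then finds the best defense against that interval. They solve the program numerically, without a global optimality guarantee, and observe that the interval widens as the deceiver controls more of the data.

A wider interval clearly costs the defender utility. We investigate whether it also costs the ability to *compute* the defense. One might expect that it does not, since only one scalar is uncertain and there are no scheduling constraints. We find instead a sharp transition when $b/a$ passes
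$$\rho=3+2\sqrt2 .$$
For example, the interval $[0.1,0.5]$ is tractable in every game, while $[0.1,0.6]$ already gives an NP-hard problem.

Our *first contribution* is a change of variables that convexifies the problem for all $\lambda\in[a,\rho a]$ at once. Against the QR attackers alone, every local optimum is then global, and the problem can be solved in time polynomial in $\log(1/\epsilon)$. For the full program of [4], which also includes the rational deceiver, we obtain time polynomial in $1/\epsilon$.

Our *second contribution* shows that $\rho$ cannot be improved. For every fixed interval with $b>\rho a$, the program is NP-hard, even if only the two endpoints are used. For the whole interval, the Exponential Time Hypothesis (ETH) gives a quasi-polynomial lower bound in $1/\epsilon$.

Our *third contribution* is an algorithm for arbitrary fixed intervals that matches this lower bound up to a constant in the exponent. We also show that, above the threshold and under ETH, the smallest error achievable in polynomial time for games with $T$ targets is $T^{-1+o(1)}$.

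## 2 Related Work

**Optimizing Against Quantal Response.** Yang, Ordóñez and Tambe [19] solve the case of known $\lambda$. They use binary search on the defender's utility and take the QR weights as new variables. We keep their binary search. Their substitution depends on $\lambda$, and we replace it by one that serves a whole range of parameters.

**Uncertain Attacker Behavior.** Earlier robust models consider finite sets of logit attackers [8], uncertainty in the behavioral model [17], and payoff intervals for a rational attacker [11]. Bose, Sinha and Mai [2] obtain near-optimal strategies against an uncertain distribution of logit types by mixed-integer programming. See [20, Sect. 2.2] for recent work on mixtures of QR types. To our knowledge, neither a polynomial-time guarantee nor a lower bound was known for the general-sum maximin problem over an interval of $\lambda$.

**Logit Pricing.** Similar objectives arise in pricing. Mai and Jaillet [14] convexify robust pricing under homogeneity and separability assumptions. Li et al. [13] study how differences between customer segments affect concavity. Pham and Mai [18] give an approximation scheme for logit mixtures that is exponential in the number of segments. Mixtures average over the types, whereas we take the worst case over a continuum of types.

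**Techniques.** The two-point distribution in our reduction is the extremal one in Kantorovich's inequality [10]. Our intermediate problem is a version of all-or-nothing flow (see [1]). Packing a formula into the digits of a few large numbers is a standard method, recently used by Bringmann, Dürr and Węgrzycki [3] to prove tight bounds for bin packing. We prove directly the version we need. Our last algorithm combines moment matching, in the spirit of [5], with the rounding of basic solutions of linear programs, as in [12].

## 3 Preliminaries

### 3.1 Stackelberg Security Games

There are $T$ targets and $K<T$ resources. The defender chooses a coverage vector in $\mathbf X=\{\mathbf x\in[0,1]^T:\sum_i x_i\le K\}$. An attack on target $i$ gives the defender and the attacker
$$U_i^d(x_i)=P_i^d+\alpha_ix_i,\qquad U_i^a(x_i)=R_i^a-\Delta_ix_i,$$
where $\alpha_i=R_i^d-P_i^d>0$ and $\Delta_i=R_i^a-P_i^a>0$. All rewards $R$ and penalties $P$ are rationals in $[-1,1]$. Normalizing the attacker's payoffs rescales $\lambda$, but does not change the ratio $b/a$.

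A QR attacker with parameter $\lambda$ attacks target $i$ with probability $q_i$ and gives the defender utility $U^d$, where
$$q_i(\mathbf x;\lambda)=\frac{e^{\lambda U_i^a(x_i)}}{Z(\mathbf x;\lambda)},\quad Z(\mathbf x;\lambda)=\sum_je^{\lambda U_j^a(x_j)},\quad U^d(\mathbf x;\lambda)=\sum_iq_i(\mathbf x;\lambda)U_i^d(x_i).$$

**Observation 1.** *Let $0\le\lambda\le b$. If each value $U_i^a$ and $U_i^d$ moves by at most $\delta$ within $[-1,1]$, then $U^d(\mathbf x;\lambda)$ moves by at most $(1+2b)\delta$. Also, $U^d(\mathbf x;\lambda)$ is $1$-Lipschitz in $\lambda$.*

Indeed, the derivatives with respect to $U_i^d$ and $U_i^a$ are $q_i$ and $\lambda q_i(U_i^d-U^d)$. The derivative with respect to $\lambda$ is the covariance of the two utilities under $q$.

### 3.2 The Maximin Program

Let $0\le a\le b$ be rational. The uncertainty set $\Lambda$ is either $[a,b]$ or an explicit finite set of rationals in it, such as the grid used in [4]. Write $W(\mathbf x)=\min_{\lambda\in\Lambda}U^d(\mathbf x;\lambda)$.

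Let $f\ge0$ be the ratio of deceptive to non-deceptive attacks. In the planning phase, the deceiver attacks a best target $j$. Programs (10–13) of [4], taken over all $j$, are
$$(\texttt{Maximin}):\qquad\max_{\mathbf x\in\mathbf X,\ j}\ fU_j^d(x_j)+W(\mathbf x)\quad\text{s.t. }U_j^a(x_j)\ge U_i^a(x_i)\ \ \forall i.$$

We also use the following subproblem, for rational bounds $0\le\ell_i\le v_i\le1$ with $\sum_i\ell_i\le K$:
$$(\texttt{Box}):\qquad\max_{\mathbf x\in\mathbf X}\ W(\mathbf x)\quad\text{s.t. }\ell_i\le x_i\le v_i\ \ \forall i.$$
When $f=0$, (`Maximin`) is itself an instance of (`Box`).

An *$\epsilon$-solution* is a feasible rational solution whose objective is within an additive $\epsilon\le1/16$ of the optimum. We write $L$ for the encoding length of an instance.

**Lemma 1.** *An $\epsilon$-solution of* (`Maximin`) *can be obtained from $(\epsilon/3)$-solutions of $O(T(1+f+b)/\epsilon)$ instances of* (`Box`)*, with additional time $\mathrm{poly}(L,b,f,1/\epsilon)$.*

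The proofs of this and all later results are in the appendix.

Following [19], we compare the defender's utility with a level $r\in[-1,1]$ by clearing the denominator:
$$h_i(x;\lambda)=e^{\lambda U_i^a(x)}\big(U_i^d(x)-r\big),\qquad F(\mathbf x;\lambda)=\sum_ih_i(x_i;\lambda)=Z(\mathbf x;\lambda)\big(U^d(\mathbf x;\lambda)-r\big).\tag{1}$$
Here $Te^{-b}\le Z\le Te^b$. In particular, $W(\mathbf x)\ge r$ exactly when $F(\mathbf x;\lambda)\ge0$ for all $\lambda\in\Lambda$.

## 4 Finding the Optimal Defense Below the Threshold

### 4.1 Characterizing the Hidden Convexity

Assume $a>0$ and fix $r$. We measure the coverage of target $i$ by $h_i(x_i;a)$, its contribution against the *least* rational attacker. Define
$$s_i(x)=\frac{\Delta_i}{\alpha_i}\big(U_i^d(x)-r\big),$$
and let $\xi_i\in\mathbb R$ solve $s_i(\xi_i)=1/a$.

**Lemma 2.** *Let $0<a\le\lambda\le\rho a$.*

1. *On $x\ge\xi_i$, the function $h_i(x;\lambda)$ is strictly decreasing.*
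2. *On $x\le\xi_i$, the map $y=h_i(x;a)$ is strictly increasing, and its inverse $X_i(y)$ is convex.*
3. *The function $h_i(X_i(y);\lambda)$ is concave in $y$.*

By the first part, coverage beyond $\xi_i$ never helps to reach level $r$. By the other two, the resource constraint and all the constraints $F\ge0$ are convex in the new variables.

### 4.2 Solving the Maximin Program

**Theorem 1 (Tractability).** *Suppose $0<a\le b\le\rho a$.*

1. *Every local maximum of* (`Box`) *is a global maximum.*
2. *An $\epsilon$-solution of* (`Box`) *can be computed in time $\mathrm{poly}(L,b,\log(1/\epsilon))$.*
3. *An $\epsilon$-solution of* (`Maximin`) *can be computed in time $\mathrm{poly}(L,b,f,1/\epsilon)$.*

Lemma 2 concerns one target at a time, and its conclusions survive positive multipliers. It therefore also covers logit attackers who disagree arbitrarily about the values of the targets.

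**Corollary 1.** *Consider an explicit list of types, where type $\tau$ attacks target $i$ with probability proportional to $\exp(c_{i\tau}-\omega_{i\tau}x_i)$, with $\omega_{i\tau}>0$. Suppose that $\max_\tau\omega_{i\tau}\le\rho\min_\tau\omega_{i\tau}$ for each $i$. Then parts 1 and 2 of Theorem 1 hold for the worst case over these types, with $b$ replaced by $\max_{i,\tau}(|c_{i\tau}|+\omega_{i\tau})$.*

## 5 Hardness Above the Threshold

Throughout this section, $a\ge0$, $b>\rho a$ and $f\ge0$ are fixed rationals. Let
$$\Lambda_m=\{a+i(b-a)/m:\ i=0,\dots,m\},\qquad D(\epsilon)=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

### 5.1 Forcing All-or-Nothing Coverage

Above the threshold, a suitable weighting of the parameters makes partial coverage strictly worse than both zero and full coverage. Let $\mu_0$ put mass $b/(a+b)$ on $a$ and mass $a/(a+b)$ on $b$. If $a=0$, use the masses $2/3$ and $1/3$ instead.

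**Lemma 3.** *There are rationals $\theta,\eta,\kappa\in(0,1/2]$, depending only on $a$ and $b$, with the following property. For any probability measure $\nu$ on $[a,b]$, put $\mu=(1-\theta)\mu_0+\theta\nu$ and $g(u)=1/\int e^{\lambda u}\,d\mu(\lambda)$. Then on $[0,\eta]$,*
$$e^{-b}\le g\le1,\qquad g'<0,\qquad g''\le-\kappa.$$

We use this concavity to encode the following problem, called (`Flow`). The input is a directed multigraph on vertices $0,\dots,m$ with arc set $E$ and no loops, together with nonzero integer weights $w_e$ and integer demands $\beta_j$ that sum to zero. The question is whether some $\mathbf y\in\{0,1\}^E$ satisfies
$$N_j(\mathbf y):=\sum_{e\text{ into }j}w_ey_e-\sum_{e\text{ out of }j}w_ey_e=\beta_j\qquad\forall j.$$

Reversing an arc and negating its weight changes nothing. Replacing $y_e$ by $1-y_e$ negates its weight and shifts two demands. We may therefore assume that each arc $e$ has positive weight and runs from a vertex $e^+$ to a vertex $e^-<e^+$. Let $S=\sum_ew_e+\sum_j|\beta_j|$.

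Apply Lemma 3 with $\nu$ uniform on $\Lambda_m$, and put $u_j=\eta j/m$ and $g_j=g(u_j)$. The *ideal game* has $K=|E|$ resources and the following targets.

| Target | $R^a$ | $P^a$ | $P^d$ | $R^d$ |
|---|---|---|---|---|
| one for each arc $e$ | $u_{e^+}$ | $u_{e^-}$ | $w_eg_{e^+}/S$ | $w_eg_{e^-}/S$ |
| one for each vertex $j$ | $u_j$ | $u_j$ | $-g_j\big(\beta_j+\sum_{e^+=j}w_e\big)/S$ | equal to $P^d$ |
| one or more decoys | $3/4$ | $3/4$ | $0$ | $0$ |

The decoys attract the rational attacker. Some payoffs are irrational and some rewards equal their penalties. A small perturbation removes both defects later.

**Lemma 4.** *There is an integer $c_0$, depending only on $a$ and $b$, such that the following holds in the ideal game with $\gamma=1/\big(TS(m+1)^{c_0m}\big)$.*

1. *If the* (`Flow`) *instance is solvable, some $\mathbf x\in\mathbf X$ has $U^d(\mathbf x;\lambda)=0$ for all $\lambda$.*
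2. *Otherwise, every $\mathbf x\in\mathbf X$ has $U^d(\mathbf x;\lambda)\le-\gamma$ for some $\lambda\in\Lambda_m$.*

Thus one uncertain parameter enforces all $m+1$ integer equations, at a cost of $O(m\log(m+1))$ extra bits of accuracy.

### 5.2 Lower Bounds

Call a CNF formula *sparse* if each clause contains one to three literals on distinct variables, and each variable occurs in one to three clauses.

**Lemma 5.** *Given a sparse formula with $n$ variables and an integer $1\le k\le n$, one can construct in polynomial time an equivalent* (`Flow`) *instance with $m=2k$, $|E|=O(n)$ and $\log S=O(n/k+\log n)$.*

Balancing $n/k$ against $k\log k$ gives our main lower bound.

**Theorem 2 (Hardness).** *Fix rationals $a\ge0$, $b>\rho a$ and $f\ge0$.*

1. *Computing an $\epsilon$-solution of* (`Maximin`)*, with $\epsilon$ given in binary, is NP-hard. This holds both for $\Lambda=[a,b]$ and for $\Lambda=\{a,b\}$.*
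2. *Unless ETH fails, no algorithm computes an $\epsilon$-solution in time $\mathrm{poly}(L)\cdot(1/\epsilon)^{o(D(\epsilon))}$. This holds both for $\Lambda=[a,b]$ and for grids $\Lambda_m$ given in the input.*

The same ratio also marks the point at which local optima can be misleading.

**Corollary 2.** *If $b>\rho a$, $\Lambda=[a,b]$ and $f=0$, then some game with five targets has a local maximum that is not global.*

## 6 Approximating the Optimal Defense for Any Interval

Up to error $O(\epsilon)$, the function $\lambda\mapsto U^d(\mathbf x;\lambda)$ is determined by $O(D(\epsilon))$ moments of the targets' utilities. With few targets, a dynamic program can track these moments. With many targets, a linear program matches them while leaving only a few targets undecided.

**Theorem 3 (Matching Algorithm).** *Fix rationals $0\le a\le b$ and $f\ge0$.*

1. *An $\epsilon$-solution of* (`Maximin`) *can be computed in time $\mathrm{poly}(L)\cdot(1/\epsilon)^{O(D(\epsilon))}$.*
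2. *A solution with additive error $O((\log T)/T)$ can be computed in time $\mathrm{poly}(L)$.*

Above the threshold, the first part is tight by Theorem 2. The second part is nearly tight as well.

**Corollary 3.** *Fix $b>\rho a$, $\Lambda=[a,b]$, $f\ge0$ and $c>0$. Unless ETH fails, no polynomial-time algorithm solves* (`Maximin`) *to additive error $T^{-1-c}$.*

## 7 Conclusion

The complexity of maximin counter-deception over a fixed interval is decided by the ratio of its endpoints. Up to $3+2\sqrt2$, convex programming gives a fully polynomial approximation scheme. Beyond it, quasi-polynomial time is sufficient and, under ETH, necessary.

These are worst-case results that take the interval as given. We do not claim that `RaBiS` returns a particular interval on our hard games, and the constants in Theorem 3 can be exponential in $b$. We leave open whether time polynomial in $\log(1/\epsilon)$ is possible below the threshold when $f>0$.

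## Appendix

### Proof of Lemma 1

Let $N=\lceil3(2f+2+4b)/\epsilon\rceil$. Enumerate $j$ and $x_j\in\{0,1/N,\dots,1\}$. With these fixed, the best-response constraints become the lower bounds
$$x_i\ge\big(R_i^a-U_j^a(x_j)\big)/\Delta_i .$$
Each choice is therefore infeasible or gives an instance of (`Box`).

Take an optimal pair $(\mathbf x,j)$ and round $x_j$ down to the grid. This uses fewer resources and keeps $j$ a best response. By Observation 1, it loses at most $(2f+2+4b)/N\le\epsilon/3$.

Solving each (`Box`) instance loses another $\epsilon/3$. Finally, evaluate each candidate to within $\epsilon/6$, using a net of $\Lambda$ and Observation 1. Choosing the best estimate loses at most $\epsilon/3$. ∎

### Proof of Lemma 2

Drop the index $i$. Since $s'=\Delta$ and $(U^a)'=-\Delta$,
$$h'(x;\lambda)=\alpha e^{\lambda U^a}(1-\lambda s),\qquad h''(x;a)=-a\alpha\Delta e^{aU^a}(2-as).\tag{2}$$
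For $x>\xi$ we have $\lambda s>1$, which proves part 1. For $x<\xi$ we have $as<1$. There $h(\cdot\,;a)$ is strictly increasing and concave, which proves part 2.

On $x<\xi$, the derivative of $h(X(y);\lambda)$ with respect to $y$ is
$$Q(x)=\frac{h'(x;\lambda)}{h'(x;a)}=e^{(\lambda-a)U^a}\,\frac{1-\lambda s}{1-as}.$$
Differentiating gives
$$Q'(x)=-\frac{\Delta(\lambda-a)e^{(\lambda-a)U^a}}{(1-as)^2}\Big[a\lambda s^2-(a+\lambda)s+2\Big].$$
The quadratic in brackets has discriminant $\lambda^2-6a\lambda+a^2$, which is nonpositive for $a\le\lambda\le\rho a$. Hence $Q'\le0$. Since $X$ is increasing, part 3 follows. It extends to the endpoint $x=\xi$ by continuity. ∎

### Proof of Theorem 1

For a level $r$, let $\bar v_i=\max\{\ell_i,\min\{v_i,\xi_i\}\}$. If a feasible $\mathbf x$ has $x_i>\bar v_i$, then $\bar v_i\ge\xi_i$. By Lemma 2, lowering $x_i$ toward $\bar v_i$ then strictly increases $F(\mathbf x;\lambda)$ for every $\lambda\in\Lambda$.

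Coordinates with $\bar v_i=\ell_i$ can thus be fixed at $\ell_i$. For every other coordinate, the substitution of Lemma 2 applies on $[\ell_i,\bar v_i]$.

**Part 1.** Let $\mathbf x$ be feasible but not optimal, and put $r=W(\mathbf x)$. If some $x_i>\bar v_i$, an arbitrarily small decrease of $x_i$ makes $F>0$ on the compact set $\Lambda$, and so improves $W$.

Otherwise, take a feasible $\mathbf x'$ with $W(\mathbf x')>r$ and lower it to satisfy $x_i'\le\bar v_i$. It still has $F>0$ on $\Lambda$. Join $\mathbf x$ to $\mathbf x'$ by a segment in the $y$-coordinates. This continuous path is feasible because each $X_i$ is convex. By concavity, $F>0$ on $\Lambda$ at every point of the path after $\mathbf x$. So $\mathbf x$ is not a local maximum.

**Part 2.** We use the ellipsoid method in the following form, which is [7, Theorem 4.3.13] applied to the unit cube, with the output clipped to the cube.

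> Let $\Phi:\mathbb R^n\to\mathbb R$ be concave and $\Gamma$-Lipschitz, with an oracle that evaluates it to any requested accuracy. A point of $[0,1]^n$ whose value is within $\delta$ of the maximum over the cube can be found in oracle-polynomial time in $n$, $\log\Gamma$ and $\log(1/\delta)$.

Let $\Psi(r)$ be the maximum of $\min_{\lambda\in\Lambda}F(\mathbf x;\lambda)$ over the feasible set of (`Box`). We first find a feasible point within $\delta$ of $\Psi(r)$. Here "polynomial" refers to $L$, $b$, $\log(1/\delta)$ and the length of $r$.

*Conditioning.* Let $G=2^{O(1+b)}$ be an integer with $G\ge e^b(2+4b)$. Then $|h_i'|\le G$ on $[0,1]$. In the definition of $\bar v_i$, replace $\xi_i$ by $\xi_i-\delta'$, where $\delta'=\delta/(2TG)$. This lowers the maximum by at most $\delta/2$. By (2), each coordinate that is not fixed now satisfies
$$a\alpha_i\Delta_i\delta'e^{-b}\le h_i'(x;a)\le G\qquad\text{on }[\ell_i,\bar v_i].$$

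Rescale $y_i$ affinely to range over $[0,1]$, and write $H_i(y_i;\lambda)=h_i(X_i(y_i);\lambda)$. The functions $X_i$ and $H_i$ have Lipschitz constants of polynomial bit length. Bisection evaluates them to $p$ bits in time polynomial also in $p$.

*The concave function.* Extend $X_i$ and $H_i$ to $\mathbb R$ by their tangent lines at $0$ and $1$. Treating the fixed coordinates as constants, define
$$\Phi(\mathbf y)=\min_{\lambda\in\Lambda}\sum_iH_i(y_i;\lambda)-G\max\Big\{0,\sum_iX_i(y_i)-K\Big\}.$$
This function is concave by Lemma 2. At a point of the cube, any excess coverage can be removed by moving toward the lower bounds $\ell_i$. This costs at most $G$ per unit. Hence the maximum of $\Phi$ over the cube equals the constrained maximum, and every point of the cube yields a feasible strategy with $\min_\lambda F\ge\Phi(\mathbf y)$.

*Evaluation.* If $\Lambda$ is finite, enumerate it. Otherwise, $\sum_iH_i$ is a sum of $T$ terms of the form $(A+B\lambda)e^{\lambda u}$ with $|u|\le1$. A rational polynomial in $\lambda$ of polynomial degree, obtained by Taylor expansion, approximates it to $p$ bits on $[a,b]$. Real root isolation minimizes this polynomial to the same accuracy in polynomial time.

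The ellipsoid method, followed by rational rounding and the removal of excess coverage, therefore returns a feasible $\mathbf x$ with $\min_\lambda F(\mathbf x;\lambda)\ge\Psi(r)-\delta$.

*Binary search.* Estimate $\min_\lambda F(\mathbf x;\lambda)$ to within $\delta$, and accept $r$ if the estimate is at least $-2\delta$. Every $r$ that is at most the optimum of (`Box`) is accepted. Whenever $r$ is accepted, (1) gives $W(\mathbf x)\ge r-3e^b\delta$. Take $\delta\le\epsilon e^{-b}/6$ and bisect $[-1,1]$ down to width $\epsilon/2$. The strategy found at the largest accepted level is an $\epsilon$-solution.

**Part 3** follows from part 2 and Lemma 1. ∎

### Proof of Corollary 1

For target $i$, apply Lemma 2 with $U_i^a(x)=-x$, $a=\min_\tau\omega_{i\tau}$ and $\lambda=\omega_{i\tau}$. The contribution of this target to (1) against type $\tau$ is $e^{c_{i\tau}}h_i(x_i;\omega_{i\tau})$. The positive factor preserves monotonicity and concavity. The proof of Theorem 1 now applies, with the minimum evaluated by enumerating the types. ∎

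### Proof of Lemma 3

Let $M(u)=\int e^{\lambda u}d\mu$. On $[0,1]$ we have $1\le M\le e^b$ and $M'>0$, which gives the first two claims. Also,
$$g''=\frac{2(M')^2-MM''}{M^3}.$$
First take $\theta=u=0$. If $a>0$, then $M=1$, $M'=2ab/(a+b)$ and $M''=ab$. Since $b>\rho a$,
$$g''=-\frac{ab\,(b^2-6ab+a^2)}{(a+b)^2}<0.$$
If $a=0$, then $M'=b/3$ and $M''=b^2/3$, so $g''=-b^2/9<0$.

In general, $M$, $M'$ and $M''$ differ from these values by $O(\theta+u)$, uniformly in $\nu$. Sufficiently small $\theta$, $\eta$ and $\kappa$ therefore work. ∎

### Proof of Lemma 4

Take $r=0$ in (1). Only the coverage of the arc targets affects $F$. For $\mathbf y\in\{0,1\}^E$, collecting the terms with attacker utility $u_j$ gives
$$F(\mathbf y;\lambda)=\frac1S\sum_{j=0}^mg_j\big(N_j(\mathbf y)-\beta_j\big)e^{\lambda u_j}.\tag{3}$$
This proves part 1, with all other targets left uncovered.

For part 2, suppose that $F(\mathbf x;\lambda)\ge-\sigma$ on $\Lambda_m$ for some $\sigma>0$. We bound $\sigma$ from below. The constants $c_1,c_2,c_3$ depend only on $a$ and $b$.

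*Step 1: the coverage is nearly integral.* Since $\int e^{\lambda u}d\mu=1/g(u)$ and $\sum_j\beta_j=0$, the vertex targets contribute $-\sum_ew_e/S$ to $\int F\,d\mu$. Hence
$$\int F(\mathbf x;\lambda)\,d\mu=\sum_e\frac{w_e}S\left[\frac{(1-x_e)g_{e^+}+x_eg_{e^-}}{g\big((1-x_e)u_{e^+}+x_eu_{e^-}\big)}-1\right]\le-\frac{\kappa\eta^2}{2m^2}\sum_e\frac{w_e}Sx_e(1-x_e).\tag{4}$$
The inequality uses $g''\le-\kappa$, $g\le1$ and $u_{e^+}-u_{e^-}\ge\eta/m$. The left side is at least $-\sigma$, because $\mu$ is supported on $\Lambda_m$.

Let $y_e$ be a nearest integer to $x_e$. Since $|x_e-y_e|\le2x_e(1-x_e)$,
$$\sum_e\frac{w_e}S|x_e-y_e|\le\frac{4m^2\sigma}{\kappa\eta^2}.$$

*Step 2: the rounded function is small.* We have $|\partial F/\partial x_e|\le e^b(1+b)w_e/S$. Therefore $F(\mathbf y;\lambda)\ge-c_1m^2\sigma$ on $\Lambda_m$. The equality in (4) gives $\int F(\mathbf y;\lambda)\,d\mu=0$, and each point of $\Lambda_m$ has mass at least $\theta/(m+1)$. It follows that
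$$|F(\mathbf y;\lambda)|\le c_2m^3\sigma\qquad\forall\lambda\in\Lambda_m.$$

*Step 3: its coefficients are small.* By (3), $F(\mathbf y;\lambda)$ is a polynomial of degree at most $m$ in $z=e^{\eta\lambda/m}$. The $m+1$ values of $z$ given by $\Lambda_m$ lie in $[1,e^b]$ and are at least $\eta(b-a)/m^2$ apart. By Lagrange interpolation, each coefficient has absolute value at most
$$(m+1)\,c_2m^3\sigma\left(\frac{(1+e^b)m^2}{\eta(b-a)}\right)^m.$$

If the instance is unsolvable, some $N_j(\mathbf y)-\beta_j$ is a nonzero integer. The corresponding coefficient in (3) has absolute value at least $e^{-b}/S$. This forces $\sigma\ge1/\big(S(m+1)^{c_3m}\big)$.

Thus every $\mathbf x$ has $F(\mathbf x;\lambda)\le-1/\big(S(m+1)^{c_3m}\big)$ for some $\lambda\in\Lambda_m$. Dividing by $Z\le Te^b$ completes the proof. ∎

### Proof of Lemma 5

Spread the variables evenly over vertices $1,\dots,k$. Spread the clauses, of which there are at most $3n$, evenly over vertices $k+1,\dots,2k$.

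Say that a clause *touches* its own vertex and the vertices of its variables. Each clause touches at most four vertices, and each vertex is touched by $O(n/k)$ clauses. Greedy coloring therefore gives each clause $C$ an integer $0\le p(C)\le O(n/k)$ such that clauses touching a common vertex have different colors.

Create the following arcs.

- For each variable $z$, add an arc from $0$ to the vertex of $z$, with indicator $y_z$. Its weight is $\sum_{C\ni z}\pm4^{p(C)}$, where the sign is that of the occurrence. The powers are distinct, so the weight is nonzero.
- For each occurrence $z\in C$, add an arc of weight $4^{p(C)}$ from the vertex of $z$ to the vertex of $C$, with indicator $t_{z,C}$.
- For each clause $C$, add two arcs of weight $4^{p(C)}$ from $0$ to the vertex of $C$, with indicators $t_C'$ and $t_C''$.

A variable vertex has demand $-\sum4^{p(C)}$, summed over the negative occurrences of its variables. A clause vertex has demand $3\sum4^{p(C)}$, summed over its clauses. Choose $\beta_0$ so that the demands sum to zero. The equation at vertex $0$ then follows from the others.

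Let $\mathrm{lit}_{z,C}\in\{y_z,1-y_z\}$ be the value of the literal of $z$ in $C$. At a variable vertex and at a clause vertex, $N_j-\beta_j$ equals, respectively,
$$\sum_{C\text{ touching }j}4^{p(C)}\Big[\sum_{z\in C,\ z\text{ at }j}(\mathrm{lit}_{z,C}-t_{z,C})\Big],\qquad\sum_{C\text{ at }j}4^{p(C)}\Big[\sum_{z\in C}t_{z,C}+t_C'+t_C''-3\Big].$$
Each bracket is an integer in $[-3,3]$, and the powers within each sum are distinct. A sum can therefore vanish only if all its brackets vanish, as one sees from the lowest power with a nonzero bracket.

In a solution, each clause thus satisfies $\sum_z\mathrm{lit}_{z,C}=\sum_zt_{z,C}\ge1$. Conversely, given a satisfying assignment, set $t_{z,C}=\mathrm{lit}_{z,C}$ and choose $t_C',t_C''$ to bring each clause's total to $3$.

There are $O(n)$ arcs, each of weight $2^{O(n/k)}$ in absolute value. This gives the bound on $S$, also after the normalization of Section 5.1. ∎

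### Proof of Theorem 2

Given a (`Flow`) instance, build the ideal game. Replace its payoffs by rationals in $[-1,1]$ at distance at most
$$\delta=\frac{\gamma}{16(1+2b+f)},$$
chosen so that every reward strictly exceeds the corresponding penalty. This takes time polynomial in $T$ and $\log(1/\gamma)$, since $1/g_j$ is a rational combination of $m+1$ exponentials.

The attacker's utility is at least $3/4-\delta$ at a decoy and at most $1/2+\delta$ elsewhere. The rational attacker therefore chooses a decoy, and $|fU_j^d|\le f\delta$. By Observation 1, the objective of every feasible pair $(\mathbf x,j)$ is within $\gamma/8$ of $W(\mathbf x)$ in the ideal game.

Let $\Lambda_m\subseteq\Lambda\subseteq[a,b]$ and take an $\epsilon$-solution with $\epsilon\le\gamma/4$. Evaluate its objective with $\Lambda_m$ in place of $\Lambda$, which can only increase it. By Lemma 4, the value is at least $-3\gamma/8$ if the instance is solvable, and at most $-7\gamma/8$ otherwise. These cases can be distinguished in polynomial time.

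**Part 1.** Take $m=1$ and one decoy, so that $\Lambda_1=\{a,b\}$. With parallel arcs from $1$ to $0$, (`Flow`) is the NP-complete Subset Sum problem [6]. Here $\log(1/\gamma)$ is polynomial in the input length.

**Part 2.** By the sparsification lemma [9], ETH rules out deciding 3-SAT with $N$ clauses in time $2^{o(N)}$. Replacing each variable by one copy per occurrence, joined by a cycle of implications, gives a sparse formula with $O(N)$ variables. So ETH rules out time $2^{o(n)}$ for sparse formulas with $n$ variables.

Apply Lemma 5 with $k=\lceil\sqrt{n/\log n}\,\rceil$ and use one decoy. Then $T=O(n)$, $L=\mathrm{poly}(n)$, and
$$\log(1/\gamma)=O(\log n+n/k+k\log k)=O\big(\sqrt{n\log n}\big).$$
Choose $\epsilon\le\gamma/4$ with $\log(1/\epsilon)=\Theta(\sqrt{n\log n})$. Then $D(\epsilon)\log(1/\epsilon)=\Theta(n)$. An algorithm with the stated running time would decide the formula in time $2^{o(n)}$. ∎

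### Proof of Corollary 2

Take the ideal game with $m=1$, two arcs of weight $1$, demands $\beta_0=1=-\beta_1$, and one decoy. Raise $R^d$ of the first arc target by a small $\delta>0$. This adds $\delta x_1e^{\lambda U_1^a(x_1)}$ to $F$.

The arc coverage $(1,0)$ now gives $W>0$, while $(0,1)$ gives $W=0$. Put $c=\kappa\eta^2/(2S)$. For $x_1\le1/2$ and small $\delta$, (4) gives
$$\int F\,d\mu\le-cx_1(1-x_1)+\delta e^bx_1\le-cx_1/4.$$
Consequently,
$$\max_{x_1=1/2}W<\max_{x_1\le1/2}W=0<\max_{\mathbf X}W.$$
By Observation 1, the strict inequalities between these three maxima survive a small perturbation to rational payoffs with rewards above penalties. A maximizer over $x_1\le1/2$ is then a local maximum that is not global. ∎

### Proof of Theorem 3

By Lemma 1, it suffices to treat (`Box`). Implicit constants may depend on $b$. For part 1 it is enough to achieve error $O(\epsilon)$.

**Moments.** Choose $k=O(D(\epsilon))$ with $k\ge1$ and $e^bb^{k+1}/(k+1)!\le\epsilon$. Define
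$$\phi_i(x)=\big(U_i^a(x)^p,\ U_i^a(x)^pU_i^d(x)\big)_{p=0}^k\in[-1,1]^{2k+2},\qquad\bar\phi(\mathbf x)=\frac1T\sum_i\phi_i(x_i).$$
For $\phi=(A_p,B_p)_{p=0}^k$, let
$$P_{r,\lambda}(\phi)=\sum_{p=0}^k\frac{\lambda^p}{p!}(B_p-rA_p).$$
This linear form is $2e^b$-Lipschitz in the maximum norm. Taylor's theorem gives $|F(\mathbf x;\lambda)/T-P_{r,\lambda}(\bar\phi(\mathbf x))|\le2\epsilon$.

Let $\Lambda'\subseteq\Lambda$ be an $\epsilon$-net of size $O(1/\epsilon)$. From (1) and Observation 1 we obtain two facts.

- **(A)** If $W(\mathbf x)\ge r$, then $P_{r,\lambda}(\bar\phi(\mathbf x))\ge-2\epsilon$ on $\Lambda'$.
- **(B)** If $P_{r,\lambda}(\phi)\ge-2\epsilon$ on $\Lambda'$ and $\|\bar\phi(\mathbf x)-\phi\|_\infty\le\delta$, then $W(\mathbf x)\ge r-O(\epsilon+\delta)$.

Restrict $x_i$ to the grid $\mathcal G_i=\{\ell_i,\ell_i+\epsilon,\dots\}\cap[\ell_i,v_i]$. Rounding an optimal strategy down gives a feasible grid strategy $\mathbf x^\circ$ whose value is within $O(\epsilon)$ of the optimum.

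**Linear program.** For each $r\in\{-1,-1+\epsilon,\dots\}\cap[-1,1]$, look for probability distributions $\pi_i$ on $\mathcal G_i$ such that
$$\sum_i\mathbb E_{\pi_i}[x]\le K,\qquad P_{r,\lambda}\Big(\frac1T\sum_i\mathbb E_{\pi_i}[\phi_i(x)]\Big)\ge-2\epsilon\quad\forall\lambda\in\Lambda'.$$
By (A), this linear program is feasible whenever $r\le W(\mathbf x^\circ)$. Take a solution for the largest feasible $r$, and let $\phi$ be its averaged moment vector.

Now fix $\phi$, the total expected coverage, and the total mass of each $\pi_i$. These are $T+2k+3$ linear equations in nonnegative variables. A basic feasible solution has at most that many positive entries. Each $\pi_i$ needs at least one, so all but at most $2k+3$ of the $\pi_i$ are point masses.

Let $x_i$ be the smallest point in the support of $\pi_i$. Then $\mathbf x$ is feasible and $\|\bar\phi(\mathbf x)-\phi\|_\infty\le2(2k+3)/T$. By (B), its error is $O(\epsilon+k/T)$. The running time is $\mathrm{poly}(L,1/\epsilon)$.

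Taking $\epsilon=1/(16T)$ proves part 2. The same algorithm proves part 1 when $T\ge k/\epsilon$.

**Dynamic program.** Suppose $T<k/\epsilon$. For each $x\in\mathcal G_i$, round the entries of $\phi_i(x)$ down to multiples of $\epsilon$. Process the targets in order. For each attainable sum of rounded vectors, keep one partial strategy of minimum total coverage. At each stage the number of sums is at most
$$O(T/\epsilon)^{2k+2}=(1/\epsilon)^{O(k)}.$$

At the end, some stored $\mathbf x$ has the same rounded sum as $\mathbf x^\circ$ and no more total coverage. It is feasible and satisfies $\|\bar\phi(\mathbf x)-\bar\phi(\mathbf x^\circ)\|_\infty\le\epsilon$. Applying (A) and (B) with $r=W(\mathbf x^\circ)$ gives $W(\mathbf x)\ge W(\mathbf x^\circ)-O(\epsilon)$.

Evaluate every stored feasible strategy to within $O(\epsilon)$ using $\Lambda'$, and return the best. This proves part 1. ∎

### Proof of Corollary 3

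In the reduction for part 2 of Theorem 2, let $B=4S(m+1)^{c_0m}=2^{O(\sqrt{n\log n})}$. Add decoys until $T\ge B^{1/c}$. Then $T^{-1-c}\le1/(TB)=\gamma/4$, so a solution with this error decides the formula. The game has encoding length $2^{O(\sqrt{n\log n})}$. A polynomial-time algorithm would therefore decide the formula in time $2^{o(n)}$, contradicting ETH. ∎
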